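# Coalescence of Gaussian particles in variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian particle method of Lambert, Chewi, Bach, Bonnabel and Rigollet approximates a target $\pi$ by a mixture of $N$ interacting Gaussians. We determine how far its guarantees can be pushed when $\pi$ is strongly log-concave. We construct targets on $\mathbb R^d$, with condition number as close to one as desired, on which the particles merge into a single Gaussian from *every* initialization. This Gaussian has Kullback–Leibler (KL) error at least $d/N^2$, up to logarithmic factors, and we show that this order is the largest possible. For Gaussian targets we prove global convergence at rate $1/t$. The optimal exponent for $N$ particles exceeds one by only $1/N$, up to logarithmic factors.

## 1 Introduction

This paper connects the dynamics of variational inference with Gaussian mixtures to a quadrature problem for the heat equation.

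**Gaussian variational inference.** Given $\pi\propto e^{-V}$ on $\mathbb R^d$, Gaussian variational inference (VI) seeks the Gaussian $\hat\pi$ minimizing $\mathrm{KL}(\cdot\|\pi)$. Lambert et al. (2022) showed that if $V$ is strongly convex, then the Bures–Wasserstein gradient flow of this objective converges to $\hat\pi$ exponentially fast. The approximation error $\mathrm{KL}(\hat\pi\|\pi)$ remains.

**Gaussian particles.** To reduce this error, the same authors proposed to evolve a mixture $p=\frac1N\sum_i p_i$, with $p_i=\mathcal N(m_i,\Sigma_i)$, according to
$$
\dot m_i=-\mathbb E_{p_i}\nabla\ln\frac p\pi,\qquad 
\dot\Sigma_i=-\Big(\mathbb E_{p_i}\nabla^2\ln\frac p\pi\Big)\Sigma_i-\Sigma_i\Big(\mathbb E_{p_i}\nabla^2\ln\frac p\pi\Big).\tag{1}
$$
They reported good empirical performance. They also showed that the objective is no longer convex, and they gave no convergence guarantee. This leaves two basic questions for strongly log-concave targets. Do $N$ particles improve on one, at least from a good initialization? Does the exponential rate survive?

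**Our contributions: sharp limits for Gaussian particles.** Both answers are negative, and we quantify both up to logarithmic factors.

Theorem 4 constructs a well-conditioned target with $\mathrm{KL}(\hat\pi\|\pi)\gtrsim d/(N^2\ln^4 d)$ on which every solution of (1) with at most $N$ particles *coalesces*, meaning that all of its particles converge to $\hat\pi$. Thus nearly $\sqrt d$ particles can end with exactly the error of one, even though this error is at least $1$. On the same target, exponentially many components with free weights gain at most $d^{-N}$. Theorem 5 is a converse: on every well-conditioned target, such coalescence forces $\mathrm{KL}(\hat\pi\|\pi)\lesssim d\ln^7N/N^2$.

Theorem 6 concerns Gaussian targets. There the flow converges from every initialization, with an $O(1/t)$ bound that has no explicit dependence on $N$ or $d$. No larger exponent is valid for all $N$.

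The proofs use two ingredients. One is a Lyapunov function for (1) that differs from the objective. The other is a nearly sharp count of how many moments of a Gaussian can be matched by a non-trivial, equally weighted mixture of $N$ Gaussians.

**Related work.** For a single Gaussian, the guarantees of Lambert et al. (2022) were improved by Diao et al. (2023) and Kim et al. (2026), and Park et al. (2026) proved a query lower bound. For mixtures, Huix et al. (2024) obtained descent and approximation bounds with fixed variances, and Petit-Talamon et al. (2025) developed algorithms with isotropic covariances. Mode collapse has been analyzed for multimodal targets (e.g., Fogliani et al., 2026), whereas our targets are strongly log-concave.

Jaakkola and Jordan (1998) observed that $N$ components improve on one by at most $\ln N$. That bound is silent when $\mathrm{KL}(\hat\pi\|\pi)\le\ln N$, and it says nothing about the dynamics.

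The closest precedent for Theorem 6 is due to Xu et al. (2024). They proved an $O(t^{-1/2})$ rate for gradient EM, which minimizes the forward KL divergence, with a Gaussian target and covariances fixed to the identity. Their proof uses the monotonicity of the sum of squared means, and our Lyapunov function plays the same role. See Wang et al. (2026) for recent local results. We are not aware of an earlier global convergence theorem for (1) with $N\ge2$.

Our moment equations appear, with free weights, in the work of Ho and Nguyen (2016) on over-specified mixtures. Lemma 2 adapts the deconvolution argument of Kalai et al. (2010). Lemma 3 combines a topological argument of Kane (2015) with a mean value identity in the spirit of Fulks (1966). Hiding a moment-matched perturbation along many directions is familiar from statistical query lower bounds (Diakonikolas et al., 2017).

## 2 Background

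Throughout, $N\ge2$, and $C,c>0$ are universal constants that may change from line to line. We write $\gamma$ for the standard Gaussian in the dimension at hand, $L=\Delta-\langle x,\nabla\rangle$ for the Ornstein–Uhlenbeck generator, and $\mathrm{He}_j$ for the monic Hermite polynomials.

The relative Fisher information is $\mathrm{FI}(p\|q)=\int|\nabla\ln(p/q)|^2\,dp$. If $q$ is $\alpha$-strongly log-concave, the Talagrand and log-Sobolev inequalities state that
$$
\frac\alpha2W_2^2(p,q)\le \mathrm{KL}(p\|q)\le\frac1{2\alpha}\mathrm{FI}(p\|q).\tag{2}
$$

We recall the following facts from Lambert et al. (2022).

- The Bures–Wasserstein tangent space at $q=\mathcal N(m,\Sigma)$ consists of the maps $x\mapsto a+S(x-m)$ with $S$ symmetric, with the $L^2(q)$ inner product.
- In (1), the velocity of $p_i$ is the orthogonal projection of $-\nabla\ln(p/\pi)$ onto the tangent space at $p_i$.
- System (1) is the gradient flow of the smooth function $\mathcal F(p_1,\dots,p_N)=\mathrm{KL}(p\|\pi)$ for the squared distance $\frac1N\sum_iW_2^2(p_i,p_i')$.
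- If $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$, then $\mathbb E_{\hat\pi}\nabla V=0$, and $\mathbb E_{\hat\pi}\nabla^2V$ is the inverse covariance of $\hat\pi$.

We call $(\hat\pi,\dots,\hat\pi)$ the *coalesced configuration*. Let $\mathcal M_N$ denote the equally weighted mixtures of at most $N$ Gaussians, not necessarily distinct. Each component of $p\in\mathcal M_N$ satisfies $p\ge p_i/N$. Hence the average of the $\mathrm{KL}(p_i\|\gamma)$ is at most $\mathrm{KL}(p\|\gamma)+\ln N$, and
$$
\max_i\mathrm{KL}(p_i\|\gamma)\le N\big(\mathrm{KL}(p\|\gamma)+\ln N\big).\tag{3}
$$

## 3 Two tools for Gaussian particles

### 3.1 Dynamics: a second Lyapunov function

Fix a Gaussian $q$ and set $\mathcal G=\frac1N\sum_i\mathrm{KL}(p_i\|q)$. The sublevel sets of $\mathcal G$ are compact.

**Lemma 1.** *Along (1),*
$$
\dot{\mathcal G}=-\int\Big\langle\nabla\ln\frac p\pi,\nabla\ln\frac pq\Big\rangle\,dp .
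$$
*In particular, if $q=\pi$ then $\dot{\mathcal G}=-\mathrm{FI}(p\|\pi)$. If $q=\gamma$ and $\pi\propto e^{-U}\gamma$ with $\nabla^2U$ bounded, then*
$$
\dot{\mathcal G}=-\mathrm{FI}(p\|\gamma)+\int LU\,dp .\tag{4}
$$

*Proof.* The field $\nabla\ln(p_i/q)$ is affine with symmetric linear part. It therefore lies in the tangent space at $p_i$, and it is the gradient of $\mathrm{KL}(\cdot\|q)$ there. When we pair it with the velocity of $p_i$, the projection can be dropped:
$$
\dot{\mathcal G}=-\frac1N\sum_i\int\Big\langle\nabla\ln\frac p\pi,\nabla\ln\frac{p_i}q\Big\rangle\,dp_i .
$$
Now use $\frac1N\sum_ip_i\nabla\ln(p_i/q)=p\nabla\ln(p/q)$. For (4), integration by parts gives $\int LU\,dp=-\int\langle\nabla U,\nabla\ln(p/\gamma)\rangle\,dp$. ∎

### 3.2 Algebra: how many moments can $N$ particles match?

Define the heat polynomials by $e^{mz+sz^2/2}=\sum_jH_j(m,s)z^j/j!$. They satisfy
$$
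H_j(\varepsilon m,\varepsilon^2s)=\varepsilon^jH_j(m,s),\qquad \mathbb E_{\mathcal N(m,1+s)}\mathrm{He}_j=H_j(m,s).
$$
For a finite list of points $(m_i,s_i)\in\mathbb R^2$, let $h_j$ be the average of the $H_j(m_i,s_i)$. The equally weighted mixture of the $\mathcal N(m_i,1+s_i)$ has the same first $r$ moments as $\gamma$ exactly when $h_1=\dots=h_r=0$.

The next two lemmas are proved in Appendices A and B. The first rests on a quantitative form of the fact that a non-trivial mixture cannot match $2N$ moments. The second shows that it can match almost linearly many.

**Lemma 2.** *Let $p\in\mathcal M_N$ be a mixture on $\mathbb R$ with components $\mathcal N(m_i,1+s_i)$, and let $\varepsilon=\max_i\max(|m_i|,|s_i|^{1/2})$. Then*
$$
\mathrm{KL}(p\|\gamma)\ge N^{-CN}\min(\varepsilon^2,\varepsilon^{4N}).
$$

**Lemma 3.** *If $1\le r\le cN/\ln^3N$, then the map $(m_i,s_i)_{i\le N}\mapsto(h_1,\dots,h_r)$ from $\mathbb R^{2N}$ to $\mathbb R^r$ is onto.*

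We will apply Lemma 3 through the following perturbation. Given $(m_i,s_i)_{i\le N}$ and a unit vector $\theta$, let
$$
p^\varepsilon=\frac1N\sum_i\mathcal N(\varepsilon m_i\theta,\;I+\varepsilon^2s_i\theta\theta^{\mathsf T}).
$$
For small $\varepsilon$, we have $p^\varepsilon/\gamma=\sum_l\varepsilon^lh_l\,\mathrm{He}_l(\langle\theta,\cdot\rangle)/l!$ in $L^2(\gamma)$. Cauchy's estimate on $|z|=\sqrt l$ gives $|h_l|\le B^l\sqrt{l!}$, where $B$ depends on the configuration. Hence, if $h_1=\dots=h_{j-1}=0$, then
$$
\frac{p^\varepsilon}\gamma=1+\frac{\varepsilon^jh_j}{j!}\mathrm{He}_j(\langle\theta,\cdot\rangle)+O_{L^2(\gamma)}(\varepsilon^{j+1}),\qquad \mathrm{KL}(p^\varepsilon\|\gamma)\le\chi^2(p^\varepsilon\|\gamma)=O(\varepsilon^{2j}).\tag{5}
$$

## 4 Coalescence for strongly log-concave targets

### 4.1 The example

**Theorem 4.** *Let $0<\delta\le\frac12$, and let $d\ge2$ satisfy $d\ge CN\ln d$. There is a smooth $V$ on $\mathbb R^d$ with $(1-\delta)I\preceq\nabla^2V\preceq(1+\delta)I$ for which $\hat\pi=\gamma$ and the following hold.*

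1. *The Gaussian approximation error satisfies $\mathrm{KL}(\hat\pi\|\pi)\ge c\,\delta^2d/(N^2\ln^4d)$.*
2. *With any number of particles up to $N$, and from every initialization, the solution of (1) exists for all time and every particle converges to $\hat\pi$. The coalesced configuration is the only stationary point of $\mathcal F$ and its unique minimizer.*
3. *Every mixture $p$ of at most $e^{d/100}$ Gaussians, with arbitrary weights, satisfies $\mathrm{KL}(p\|\pi)\ge\mathrm{KL}(\hat\pi\|\pi)-d^{-N}$.*

For fixed $\delta$ and large $d$, we may take $N\asymp\sqrt d/\ln^2d$ and still have $\mathrm{KL}(\hat\pi\|\pi)\ge1$. Since the coalesced configuration is the global minimizer, neither restarts nor a different optimizer can help. Part 3 also covers the Wasserstein–Fisher–Rao variant of Lambert et al. (2022), in which the weights change. By contrast, the Langevin diffusion for the same target reduces the KL divergence at least as fast as $e^{-t}$.

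The proof is in Appendix C. In view of (4), we seek $V=\frac12|x|^2+U$ with $U$ large but
$$
\Big|\int LU\,dp\Big|\le\frac12\mathrm{FI}(p\|\gamma)\qquad\text{for all }p\in\mathcal M_N.\tag{6}
$$
The left side is linear in $p-\gamma$ and the right side is quadratic, so (6) must exploit the bound on the number of components. We take $U$ to be a sum of exponentially many weak, rapidly oscillating ridge functions. A mixture can detect a ridge only if one of its components is narrow in that direction. Being narrow in many of the directions costs too much Fisher information.

### 4.2 Optimality of the threshold

**Theorem 5.** *Suppose that $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$, and let $\kappa=\beta/\alpha$. If the coalesced configuration of $N$ particles is a local minimizer of $\mathcal F$, then*
$$
\mathrm{KL}(\hat\pi\|\pi)\le C\kappa^6\,\frac{d\ln^7N}{N^2}.
$$

The proof is in Appendix D. The hypothesis holds whenever all nearby initializations coalesce, because $\mathcal F$ decreases along (1). So for bounded $\kappa$ and an error of order one, the largest number of particles that can be forced to coalesce is $\sqrt d$, up to logarithmic factors.

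## 5 Convergence rates for Gaussian targets

For a Gaussian target, one particle converges exponentially fast. Additional particles preserve convergence, but not its rate.

For $\pi=\gamma$ and fixed $d$, let $\eta_N$ be the supremum of the $\eta\ge0$ for which $t^{1+\eta}\,\mathrm{KL}(p(t)\|\pi)$ is bounded, uniformly over $t\ge0$ and over each compact set of $N$-particle initializations.

**Theorem 6.**

1. *If $\pi$ is Gaussian and $\nabla^2V\succeq\alpha I\succ0$, then every solution of (1) exists for all time and satisfies*
$$
\mathrm{KL}(p(t)\|\pi)\le\frac1{2\alpha t}\cdot\frac1N\sum_i\mathrm{KL}(p_i(0)\|\pi).
$$
2. *In every dimension,*
$$
\frac1{2N-1}\le\eta_N\le\min\Big\{\frac13,\frac{C\ln^3N}N\Big\}.
$$

The proof is in Appendix E. The worst-case exponent for two particles is exactly $4/3$, and the exponent in part 1 is the best one that holds for all $N$.

## 6 Conclusion

Strong log-concavity and smoothness guarantee neither that Gaussian particles improve on a single Gaussian nor that they converge exponentially fast. Both failures are governed by the number of moments that $N$ particles can match.

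We have not determined the logarithmic factors, and we do not know whether Lemma 3 holds with $r$ proportional to $N$. Our target is also built by the probabilistic method. It would be useful to know how much coalescence occurs for the posteriors of standard statistical models.

## Appendix A. Proof of Lemma 2

We use the following result of Kalai et al. (2010): a non-trivial linear combination of $n$ Gaussian densities on $\mathbb R$ with distinct variances has at most $2(n-1)$ zeros. Sign changes survive small perturbations of the variances. Hence every linear combination of $n$ Gaussian densities has at most $2(n-1)$ sign changes.

**Step 1: a low moment is not too small.** We claim that any list of at most $N$ points with $\max_i\max(|m_i|,|s_i|^{1/2})=1$ satisfies
$$
\max_{1\le j\le2N}|h_j|\ge N^{-CN}.\tag{7}
$$
We may assume $|h_2|\le1/(2N)$. Let $\sigma=-\min_is_i$. If $\sigma<1$, then some $m_i^2$ or $s_i$ equals $1$. Since $H_2=m^2+s$, this gives $h_2\ge1/N-\max(\sigma,0)$. In all cases, therefore, $1/(2N)\le\sigma\le1$.

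Put $\tau=1/(10N^{3/2})$ and $v=\sigma+\tau^2$. Let $g$ be the density of the equally weighted mixture of the $\mathcal N(m_i,v+s_i)$, minus the density of $\mathcal N(0,v)$. One component has variance $\tau^2$. Let $J$ be the interval of radius $\tau$ around its mean. On $J$,
$$
g\ge\frac{0.24}{N\tau}-\frac1{\sqrt{2\pi\sigma}}\ge 2.4\sqrt N-0.6\sqrt N\ge1 .
$$

Since $g$ has at most $2N$ sign changes, there is a polynomial $Q$ of degree at most $2N$ with $Qg\ge0$ and $\sup_J|Q|=1$. Markov's inequality for polynomials gives $\sup_J|Q^{(j)}|\le(4N^2/\tau)^j$. Thus the coefficients of $Q$ are bounded by $N^{CN}$, and
$$
\int Qg\ge\int_J|Q|\ge c\tau/N^2 .
$$
On the other hand, $\int e^{zx}g(x)\,dx=e^{vz^2/2}\sum_{l\ge1}h_lz^l/l!$. So every moment of $g$ of order at most $2N$ is bounded by $N^{CN}\max_{1\le l\le2N}|h_l|$. This proves (7).

**Step 2: from moments to KL.** By homogeneity, the mixture in the lemma has $|h_j|\ge N^{-CN}\varepsilon^j$ for some $1\le j\le2N$. By Cauchy–Schwarz and the inequality $\int(\sqrt p-\sqrt\gamma)^2\le\mathrm{KL}(p\|\gamma)$,
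$$
h_j^2=\Big(\int\mathrm{He}_j\,d(p-\gamma)\Big)^2\le2\,\mathrm{KL}(p\|\gamma)\int\mathrm{He}_j^2\,d(p+\gamma)\le N^{CN}(1+\varepsilon)^{2j}\,\mathrm{KL}(p\|\gamma).
$$
Hence $\mathrm{KL}(p\|\gamma)\ge N^{-CN}\min(1,\varepsilon)^{4N}$, which settles the case $\varepsilon\le2$.

If $\varepsilon>2$, then some component has $\mathrm{KL}(p_i\|\gamma)=\frac12(m_i^2+s_i-\ln(1+s_i))\ge\varepsilon^2/4$. By (3) and the bound just proved,
$$
\varepsilon^2\le4N\big(\mathrm{KL}(p\|\gamma)+\ln N\big)\le N^{CN}\,\mathrm{KL}(p\|\gamma).\qquad∎
$$

## Appendix B. Proof of Lemma 3

It suffices to prove surjectivity when $r$ exceeds a universal constant and $N\ge Cr\ln^3r$. We will place all the points on one ellipse.

### B.1 A mean value identity

Let $\lambda=1/(4\ln r)$, and write $(x)_l$ for the rising factorial. Kummer's function
$$
{}_1F_1(-\lambda;\tfrac12;b)=1-\lambda\sum_{l\ge1}\frac{(1-\lambda)_{l-1}}{(\frac12)_l}\frac{b^l}{l!}
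$$
has a unique zero $b>0$. Since $(1-\lambda)_{l-1}/(\frac12)_l\ge2^{-l}$, this zero satisfies $\lambda(e^{b/2}-1)\le1$. Hence $e^b\le C\ln^2r$.

For $|\phi|\le\pi/2$, set
$$
m(\phi)=\sqrt{2b}\,\sin\phi\cos\phi,\qquad s(\phi)=-\sin^2\phi,\qquad w(\phi)=\frac{e^{b\sin^2\phi}(\cos\phi)^{2\lambda}}{|\sin\phi|^{1+2\lambda}} .
$$
Then
$$
T_j(\phi):=H_j(m(\phi),s(\phi))=\sin^j\phi\;\mathrm{He}_j(\sqrt{2b}\cos\phi)
$$
is a $\pi$-periodic trigonometric polynomial of degree exactly $2j$. We claim that
$$
\int_{-\pi/2}^{\pi/2}T_j\,w\,d\phi=0\qquad\text{for all }j\ge1.\tag{8}
$$

The integral converges absolutely, and it vanishes by symmetry when $j$ is odd. Let $j=2n$. By Kummer's transformation, $e^{-z}\mathrm{He}_{2n}(\sqrt{2z})$ is a multiple of ${}_1F_1(n+\frac12;\frac12;-z)$. Substituting $y=\cos^2\phi$ and integrating term by term, we see that the integral in (8) is a multiple of
$$
\int_0^1y^{\lambda-\frac12}(1-y)^{n-\lambda-1}\,{}_1F_1(n+\tfrac12;\tfrac12;-by)\,dy=\mathrm B(\lambda+\tfrac12,n-\lambda)\;{}_1F_1(\lambda+\tfrac12;\tfrac12;-b).
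$$
The last factor equals $e^{-b}\,{}_1F_1(-\lambda;\frac12;b)=0$. This proves (8).

### B.2 A variation bound

For $f\in\mathbb R^r\setminus\{0\}$, let $T=T_f=\sum_{j=1}^rf_jT_j$. Let $A=\int|T|\,d\phi$, which is positive because the $T_j$ have distinct degrees. Bernstein's inequalities in $L^1$ and $L^\infty$, together with $T(0)=0$, give
$$
\sup|T|\le\int|T'|\le2rA,\qquad |T(\phi)|\le4r^2A|\phi| .
$$

The points within $1/(8r)$ of $\pm\pi/2$ contribute at most $A/2$ to $\int|T|$, and $w\ge c$ elsewhere. Using (8) and splitting the integral at $|\phi|=r^{-6}$, we obtain
$$
cA\le\int|T|\,w=2\int T_+w\le Ce^b\Big(\frac Ar+\ln r\,\max T\Big).
$$
For large $r$, the term $Ce^bA/r$ is absorbed by the left side. Hence $\max T_f>0$, and
$$
\int|T_f'|\le Cr\ln^3r\;\max T_f .\tag{9}
$$

### B.3 Equal weights

This step follows Kane (2015). For $|f|\le1$, let $\nu_f$ be the probability measure on $[-\pi/2,\pi/2]$ with density proportional to $e^{\Lambda T_f}$. As $\Lambda\to\infty$, the mean $\int T_f\,d\nu_f$ increases to $\max T_f$. By Dini's theorem, we can fix $\Lambda$ so that $\int T_f\,d\nu_f\ge\frac34\max T_f$ for all $|f|=1$.

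Let $\phi_i(f)$ be the $(i-\frac12)/N$ quantile of $\nu_f$. Let $h(f)=(h_1,\dots,h_r)$ be computed from the $N$ points $(m(\phi_i),s(\phi_i))$. The map $h$ is continuous on the unit ball.

Split the interval into $N$ pieces of $\nu_f$-mass $1/N$. By (9), for $|f|=1$ and $N\ge Cr\ln^3r$,
$$
\langle f,h(f)\rangle=\frac1N\sum_iT_f(\phi_i)\ge\int T_f\,d\nu_f-\frac1N\int|T_f'|\ge\frac14\max T_f .
$$
The right side is bounded below on the unit sphere by some $\rho>0$. For $|y|<\rho$, the field $h(f)-y$ points outward on the sphere, so it has a zero by Brouwer's theorem.

The image of the moment map therefore contains a neighborhood of $0$. It is also invariant under $(h_j)\mapsto(\varepsilon^jh_j)$ for all $\varepsilon>0$, so it is all of $\mathbb R^r$. ∎

## Appendix C. Proof of Theorem 4

Set
$$
k=KN\ln d,\qquad M=\lceil e^{k/32}\rceil,
$$
where $K$ is a large universal constant. We then choose the constant in the hypothesis $d\ge CN\ln d$ large in terms of $K$, so that $k/d$ is as small as needed. The constants denoted by $C$ below do not depend on $K$.

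### C.1 The one-dimensional profile

Let $n=2N$, and define
$$
u(x)=\sum_{l=0}^nc_l\cos(\omega_lx),\qquad c_l=\binom nl\frac{(-1)^l}{(10n)^l},\qquad\omega_l^2=k-2l\ln(10n)\in[k/2,k].
$$
Here $c_0=1$ and $\sum_{l\ge1}|c_l|\le0.11$. In particular, $\mathbb E_\gamma u'^2\ge k/4$. The Gaussian averages of $u$ are
$$
\Phi(m,s):=\mathbb E_{\mathcal N(m,1+s)}u=\sum_lc_l\cos(\omega_lm)\,e^{-\omega_l^2(1+s)/2},\qquad|\Phi(m,s)|\le2e^{-k(1+s)/4}.\tag{10}
$$

**Lemma 7.** *We have $\mathbb E_\gamma u=0$. Every $p\in\mathcal M_N$ on $\mathbb R$ satisfies*
$$
\Big|\int Lu\,dp\Big|\le kN^{CN}\,\mathrm{KL}(p\|\gamma).
$$
*If all components of $p$ have variance at least $1/8$, the right side can be multiplied by $e^{-k/32}$.*

*Proof.* Let $\varepsilon$ be as in Lemma 2. Fix a component $\mathcal N(m,1+s)$, and consider the entire function $g(z)=\Phi(zm,z^2s)$. The Ornstein–Uhlenbeck semigroup maps $(m,s)$ to $(e^{-t}m,e^{-2t}s)$. The mean of $Lu$ under this component is therefore $-g'(1)$.

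We have $c_le^{-\omega_l^2/2}=e^{-k/2}(-1)^l\binom nl$. The function $g$ is even, and its coefficient of $z^{2j}$ is a multiple of $\sum_l(-1)^l\binom nl\omega_l^{2j}$. This sum vanishes for $j<n$, because $\omega_l^{2j}$ is a polynomial of degree $j$ in $l$. Thus $g$ vanishes to order at least $4N$ at $0$. In particular, $\mathbb E_\gamma u=g(0)=0$.

Suppose first that $\varepsilon\le1/4$. On $|z|\le1/(2\varepsilon)$ we have $|g|\le2e^{\sqrt k/2-3k/16}\le2e^{-k/8}$. The Schwarz lemma and Cauchy's estimate give
$$
|g'(1)|\le\sup_{|z|\le2}|g(z)|\le2e^{-k/8}(4\varepsilon)^{4N}.
$$
If $\varepsilon>1/4$, direct differentiation gives
$$
|g'(1)|\le2k(\varepsilon+\varepsilon^2)\,e^{-k(1+s)/4}\le10k\,4^{4N}\min(\varepsilon^2,\varepsilon^{4N})\,e^{-k(1+s)/4}.
$$
In both cases, average over the components and apply Lemma 2. ∎

### C.2 The directions

Call a Gaussian $q$ on $\mathbb R^d$ *moderate* if $\mathrm{KL}(q\|\gamma)\le d/25$.

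**Lemma 8.** *There are $\theta_1,\dots,\theta_M\in\{\pm d^{-1/2}\}^d$ with the following properties.*

(a) *For every unit vector $v$, $\frac1M\sum_j\langle\theta_j,v\rangle^4\le4/d^2$.*

(b) *If $\mathcal N(m,\Sigma)$ is moderate, then $\langle\theta_j,\Sigma\theta_j\rangle\ge1/8$ for all but $Cd$ indices $j$.*

*Proof.* Draw the $\theta_j$ independently and uniformly. We have $\mathbb E\langle\theta_1,v\rangle^4\le3/d^2$. The tensor $\frac1M\sum_j\theta_j^{\otimes4}$ differs from its mean by at most $1/M$ in expected squared Frobenius norm. So (a) fails with probability at most $d^4/M\le1/4$.

Next, consider orthogonal projections $P$ of rank at least $d/2$. For a fixed such $P$, the Hanson–Wright inequality gives $\mathbb P(|P\theta_1|<0.6)\le2e^{-cd}$. These projections have a $0.1$-net in operator norm of size at most $21^{d^2}$. The probability that some net point has $\ell$ indices with $|P\theta_j|<0.6$ is at most $21^{d^2}(2Me^{-cd})^\ell$. Since $2M\le e^{cd/2}$, this is below $1/4$ for $\ell=\lceil Cd\rceil$. Outside this event, every such $P$ satisfies $|P\theta_j|\ge1/2$ for all but $Cd$ indices.

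Finally, each eigenvalue of $\Sigma$ below $1/2$ contributes more than $0.09$ to the KL divergence from $\gamma$. A moderate Gaussian therefore satisfies $\Sigma\succeq P/2$ for some projection $P$ of rank at least $d/2$. This proves (b). ∎

### C.3 The potential

For independent uniform signs $\xi_j$, let
$$
Z(y)=M^{-1/2}\sum_j\xi_j\cos\langle\theta_j,y\rangle .
$$
Fix $y$ and a unit vector $v$. By Lemma 8(a), $\partial_vZ(y)$ and $\partial_v^2Z(y)$ are sub-Gaussian with variance proxies $2/d$ and $4/d^2$.

The function $Z$ has period $2\pi\sqrt d$ in each coordinate, and its period cube has a $\frac12$-net of size at most $(8d)^d$. We take a union bound over this net and over a $\frac14$-net of the unit sphere.

Passing from the sphere net to all $v$ costs a factor of $2$. Passing to all $y$ costs another factor of $2$. Indeed, along any line, $\partial_vZ$ and $\partial_v^2Z$ have frequencies in $[-1,1]$, so by Bernstein's inequality each has Lipschitz constant at most its supremum norm. Hence, with probability at least $1-e^{-d}$,
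$$
\sup|\nabla Z|\le C_0\sqrt{\ln d},\qquad\sup\|\nabla^2Z\|_{\rm op}\le C_0\sqrt{(\ln d)/d},\tag{11}
$$
where $C_0\ge1$ is universal. Define $V=\frac12|x|^2+U$, with
$$
U(x)=a\sum_lc_lZ(\omega_lx)=\frac a{\sqrt M}\sum_j\xi_j\,u(\langle\theta_j,x\rangle),\qquad a=\frac{\delta}{2C_0k}\sqrt{\frac d{\ln d}} .
$$
Then $\mathbb E_\gamma U=0$, and (11) implies
$$
\|\nabla^2U\|_{\rm op}\le\delta,\qquad|\nabla U|^2\le\delta^2d/k.\tag{12}
$$

Let $\mathcal I=\mathbb E_\gamma|\nabla U|^2$. Its mean over the signs is $a^2\,\mathbb E_\gamma u'^2\ge a^2k/4$, and it never exceeds $4a^2kM$. Since $4Me^{-d}\le1/8$, some choice of signs satisfies both (11) and $\mathcal I\ge a^2k/8$. We fix such a choice.

### C.4 Coalescence

We prove (6). Let $p\in\mathcal M_N$. Integration by parts and (12) give
$$
\Big|\int LU\,dp\Big|\le\sqrt{(d/k)\,\mathrm{FI}(p\|\gamma)}.
$$
This proves (6) when $\mathrm{FI}(p\|\gamma)\ge4d/k$.

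Otherwise, (2) and (3) give $\mathrm{KL}(p_i\|\gamma)\le2Nd/k+N\ln N\le d/25$, so every component is moderate. By Lemma 8(b), for all but $CNd$ indices $j$, every component of the projection of $p$ onto $\theta_j$ has variance at least $1/8$.

We have $L[u(\langle\theta_j,\cdot\rangle)]=(Lu)(\langle\theta_j,\cdot\rangle)$, and projection does not increase the KL divergence. Lemma 7 therefore yields
$$
\Big|\int LU\,dp\Big|\le\frac a{\sqrt M}\big(Me^{-k/32}+CNd\big)\,kN^{CN}\,\mathrm{KL}(p\|\gamma)\le d^{\,CN-KN/64}\,\mathrm{KL}(p\|\gamma).
$$
For large $K$, the right side is at most $\mathrm{KL}(p\|\gamma)\le\frac12\mathrm{FI}(p\|\gamma)$. This proves (6).

By (4), (6) and (2), every solution with at most $N$ particles satisfies
$$
\dot{\mathcal G}\le-\mathrm{KL}(p\|\gamma).
$$
The solution stays in a compact sublevel set of $\mathcal G$, so it exists for all time. By Lemma 2, applied to one-dimensional projections, the continuous function $\mathrm{KL}(p\|\gamma)$ vanishes only where $\mathcal G=0$. By compactness, $\mathcal G\to0$, so every particle converges to $\gamma$.

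It follows that $(\gamma,\dots,\gamma)$ is the only stationary point. Since $\mathcal F$ decreases along the flow, it is also the unique minimizer. The case of one particle gives $\hat\pi=\gamma$. This proves part 2.

### C.5 The approximation error

Let $t=\mathcal I/(4\delta^2d)$, which is at most $1/4$ by (12). Let $q$ be the image of $\gamma$ under the diffeomorphism $\mathrm{id}-t\nabla U$. We use $\nabla^2V\preceq2I$, the inequality $-\ln(1-z)\le z+z^2$ for $|z|\le\frac12$, and the identity $\mathbb E_\gamma\langle x,\nabla U\rangle=\mathbb E_\gamma\Delta U$. They give
$$
\begin{aligned}
\mathrm{KL}(q\|\pi)-\mathrm{KL}(\gamma\|\pi)&=\mathbb E_\gamma\big[V(x-t\nabla U)-V(x)-\ln\det(I-t\nabla^2U)\big]\\
&\le-t\mathcal I+t^2(\mathcal I+\delta^2d)\le-\frac{\mathcal I^2}{8\delta^2d}.
\end{aligned}
$$
Since $\mathrm{KL}(q\|\pi)\ge0$ and $\mathcal I\ge c\,\delta^2d/(k\ln d)$, part 1 follows.

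### C.6 Arbitrary weights

Let $p=\sum_iw_ip_i$. If $p_i$ is moderate, then (10) and Lemma 8(b) give
$$
|\mathbb E_{p_i}U|\le\frac{2a}{\sqrt M}\big(Me^{-k/32}+Cd\big)\le\frac12d^{-N}.
$$
Let $B$ index the remaining components, and let $W=\sum_{i\in B}w_i$. For $i\in B$, (12) and (2) give
$$
|\mathbb E_{p_i}U|\le\sqrt{d/k}\;W_2(p_i,\gamma)\le\frac12\mathrm{KL}(p_i\|\gamma).
$$

The density $p$ dominates each $w_ip_i$, and it also dominates $\sum_{i\notin B}w_ip_i$. Hence
$$
\mathrm{KL}(p\|\gamma)\ge(1-W)\ln(1-W)+\sum_{i\in B}w_i\big(\mathrm{KL}(p_i\|\gamma)+\ln w_i\big).
$$
The first term is at least $-W$. Combining these estimates,
$$
\begin{aligned}
\mathrm{KL}(p\|\pi)-\mathrm{KL}(\gamma\|\pi)&=\mathrm{KL}(p\|\gamma)+\mathbb E_pU\\
&\ge-\frac12d^{-N}+\sum_{i\in B}w_i\Big(\frac d{50}-1+\ln w_i\Big)\ge-\frac12d^{-N}-|B|\,e^{-d/50}.
\end{aligned}
$$
If $|B|\le e^{d/100}$, the right side is at least $-d^{-N}$. This proves part 3. ∎

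## Appendix D. Proof of Theorem 5

Both the hypothesis of local minimality and the KL divergence are invariant under affine changes of variables. We may therefore assume that $\hat\pi=\gamma$ and $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$. Let $U=V-\frac12|x|^2$ and $r=\max(2,\lfloor cN/\ln^3N\rfloor)$.

**Step 1: $U$ has no Hermite components of degrees $1,\dots,r$.** For degrees $1$ and $2$, this is the optimality condition for $\hat\pi$.

Suppose that $3\le j\le r$ and $u_j:=\mathbb E_\gamma[U\,\mathrm{He}_j(\langle\theta,\cdot\rangle)]\ne0$ for some unit vector $\theta$. By Lemma 3, there is a configuration with $h_1=\dots=h_{j-1}=0$ and $h_j=-u_j$. By (5),
$$
\mathrm{KL}(p^\varepsilon\|\pi)-\mathrm{KL}(\gamma\|\pi)=\mathrm{KL}(p^\varepsilon\|\gamma)+\int U\,d(p^\varepsilon-\gamma)=-\frac{u_j^2}{j!}\varepsilon^j+O(\varepsilon^{j+1}).
$$
This contradicts local minimality. The claim follows because the functions $\mathrm{He}_j(\langle\theta,\cdot\rangle)$ span the Hermite polynomials of degree $j$.

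**Step 2: the KL bound.** Let $\mathcal I=\mathbb E_\gamma|\nabla U|^2=\mathrm{FI}(\gamma\|\pi)$, $W=W_2(\gamma,\pi)$ and $U_t=e^{tL}U$. Step 1 and (2) give
$$
\mathcal I\le\frac1r\,\mathbb E_\gamma\|\nabla^2U\|_{\rm F}^2\le\frac{\kappa^2d}r,\qquad\|\nabla U_t\|_{L^2(\gamma)}\le e^{-rt}\sqrt{\mathcal I},\qquad W\le\kappa\sqrt{\mathcal I}.
$$
Moreover, $-(1-\kappa^{-1})I\preceq\nabla^2U_t\preceq\kappa I$. An optimal coupling of $\gamma$ and $\pi$ then gives
$$
\|\nabla U_t\|_{L^2(\pi)}\le\sqrt{\mathcal I}+\kappa W\le2\kappa^2\sqrt{\mathcal I},\qquad
\mathbb E_\gamma U_t-\mathbb E_\pi U_t\le e^{-rt}\sqrt{\mathcal I}\,W+\frac{1-\kappa^{-1}}2W^2 .
$$
Integration by parts under $\pi$ gives
$$
\mathbb E_\pi U_t-\mathbb E_\pi U=\int_0^t\mathbb E_\pi LU_s\,ds=\int_0^t\mathbb E_\pi\langle\nabla U,\nabla U_s\rangle\,ds\le4\kappa^4t\,\mathcal I .
$$
Finally, $\mathbb E_\gamma U_t=\mathbb E_\gamma U$, and $\mathrm{KL}(\pi\|\gamma)\ge W^2/2$ by (2). Therefore
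$$
\begin{aligned}
\mathrm{KL}(\gamma\|\pi)&=\mathbb E_\gamma U-\mathbb E_\pi U-\mathrm{KL}(\pi\|\gamma)\\
&\le4\kappa^4t\,\mathcal I+e^{-rt}\sqrt{\mathcal I}\,W-\frac{W^2}{2\kappa}\le\Big(4\kappa^4t+\frac\kappa2e^{-2rt}\Big)\mathcal I .
\end{aligned}
$$
Taking $t=(\ln r)/(2r)$ gives $\mathrm{KL}(\gamma\|\pi)\le C\kappa^6d\,(\ln r)/r^2$, which proves the theorem. ∎

## Appendix E. Proof of Theorem 6

**Global convergence.** Take $q=\pi$ in Lemma 1. By (2), $\dot{\mathcal G}\le-2\alpha\mathcal F$. The solution therefore stays in a compact set and exists for all time. Since $\mathcal F$ is non-increasing, $2\alpha t\,\mathcal F(t)\le\mathcal G(0)$. This is part 1.

In the rest of the proof $\pi=\gamma$. Implicit constants may depend on $N$, $d$, $\eta$ and the compact set of initializations.

**Lower bound on $\eta_N$.** Let $\varepsilon=\max_i\max(|m_i|,\|\Sigma_i-I\|_{\rm op}^{1/2})$. On a sublevel set of $\mathcal G$ we have $\mathcal G\lesssim\varepsilon^2$. Lemma 2, applied to a projection that attains $\varepsilon$, gives $\mathcal F\gtrsim\varepsilon^{4N}\gtrsim\mathcal G^{2N}$.

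Hence $-\dot{\mathcal G}\gtrsim\mathcal G^{2N}$, and so $\mathcal G(t)\lesssim t^{-1/(2N-1)}$. In particular, every solution coalesces. Moreover,
$$
t\,\mathcal F(t)\le2\int_{t/2}^t\mathcal F\le\mathcal G(t/2)\lesssim t^{-1/(2N-1)}.
$$

**Upper bound on $\eta_N$.** Suppose that a configuration has $h_1=\dots=h_r=0$ and that not all of its $m_i$ vanish. We show that $\eta_N\le1/r$.

Start the flow at $p^\varepsilon$. By (5), $\mathcal F(0)\lesssim\varepsilon^{2r+2}$. The trajectory converges to the coalesced configuration, so its length is $\gtrsim\varepsilon$. Its squared speed is $-\dot{\mathcal F}$, so its length over $[t_1,t_2]$ is at most $\sqrt{(t_2-t_1)\,\mathcal F(t_1)}$.

Assume that $\mathcal F(t)\lesssim t^{-1-\eta}$ uniformly in small $\varepsilon$, for some $\eta>0$. Splitting time into $[0,T]$ and the intervals $[2^jT,2^{j+1}T]$ gives
$$
\varepsilon\lesssim\sqrt T\,\varepsilon^{r+1}+T^{-\eta/2}.
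$$
Take $T$ to be a sufficiently small multiple of $\varepsilon^{-2r}$. Then $\varepsilon\lesssim\varepsilon^{r\eta}$ as $\varepsilon\to0$, which forces $\eta\le1/r$.

It remains to exhibit the configurations. The points $(1,-1)$ and $(-1,-1)$, with all other points at the origin, give $r=3$ for every $N\ge2$. For large $N$, Lemma 3 gives a configuration with $h_1=\dots=h_r=0$ and $h_{r+1}=1$, where $r\ge\max(4,cN/\ln^3N)$. Its means cannot all vanish, because then $h_4=\frac3N\sum_is_i^2=0$ would make it trivial. For bounded $N$, the bound $C\ln^3N/N$ follows from $\eta_N\le1/3$. ∎
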